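# A short convergence proof for a derivative-free RMIL conjugate gradient method for constrained continuous monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang proved that the residuals of his derivative-free RMIL projection method have lower limit zero when the equation is monotone, Lipschitz continuous and solvable in a given closed convex set. We give a shorter proof. It needs no uniform bound on the search directions, no lower bound on the step lengths and no extraction of subsequences. If the residuals stayed away from zero, the line search would force the norms of the directions to tend to infinity, and the RMIL formula does not allow this. The proof requires only continuity in place of Lipschitz continuity. For a continuous monotone equation with a feasible solution, it follows that every infinite sequence generated by the method converges to a solution.

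**Keywords:** nonlinear monotone equations; RMIL conjugate gradient method; hyperplane projection; global convergence

**Mathematics Subject Classification:** 90C56, 90C30

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. We consider the problem

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in\mathbb R^n. \tag{1.2}$$

Many methods for large problems of this kind combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]. Rivaie *et al.* [2] introduced the RMIL direction for unconstrained minimization. Fang adapted it to monotone equations, first without constraints [3] and then with them [4]. The main result of the latter paper, [4, Theorem 3.4], states that the iterates satisfy $\liminf_{k\to\infty}\|F(x_k)\|=0$ if (1.1) is solvable and $F$ is Lipschitz continuous on $\mathbb R^n$.

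The proof in [4] rests on three lemmas. The first shows that the distance to a solution decreases. The second bounds all search directions, using the Lipschitz constant and an estimate of $\|x_k-x_{k-1}\|$. The third turns that bound into an explicit lower bound on the step lengths.

Other analyses of projection methods are known. Ou and Li [5] gave a unified treatment. Jin *et al.* [6, Theorem 4.1] and Hamiss *et al.* [7, Theorem 1] avoid a lower bound on the step lengths by passing to the limit along convergent subsequences of iterates and directions. This is the shortest earlier argument known to us, but it takes bounded directions as an input. Applied to the RMIL method, it replaces Fang's third lemma and still calls for a direction bound such as his second.

We keep only the first lemma and finish with two inequalities. Both occur as intermediate steps in [4, (3.12) and (3.17)]. Our contribution is to use the line search inequality to bound the directions *from below*. The two inequalities then conflict directly, which makes the remaining estimates and the Lipschitz condition unnecessary. The idea of reaching a contradiction through the growth of the directions is classical for conjugate gradient methods in unconstrained minimization; see Gilbert and Nocedal [8].

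Section 2 recalls the method, Section 3 proves its convergence, and Section 4 concludes. Since the method is unchanged, we refer to [4] for numerical experiments and applications. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2. Algorithm

Write $F_k=F(x_k)$. The search directions of [4] are $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),\qquad \beta_k=\frac{F_k^T(F_k-F_{k-1})}{\|d_{k-1}\|^2}. \tag{2.1}$$

The vector multiplying $\beta_k$ is orthogonal to $F_k$. Hence, for all $k\ge0$,

$$-F_k^Td_k=\|F_k\|^2,\qquad\text{and so}\qquad \|d_k\|\ge\|F_k\|. \tag{2.2}$$

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. We use the standard fact that

$$\|P_\Omega[x]-y\|\le\|x-y\|,\quad\forall x\in\mathbb R^n,\ y\in\Omega. \tag{2.3}$$

**Algorithm 2.1** (Fang [4]).

**Step 0:** Fix $\sigma,s>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\epsilon\ge0$ and $x_0\in\mathbb R^n$. Put $k=0$.

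**Step 1:** Stop if $\|F_k\|<\epsilon$.

**Step 2:** Compute the direction $d_k$ as above.

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2, \tag{2.4}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4:** If $z_k\in\Omega$ and $\|F(z_k)\|<\epsilon$, return $z_k$ and stop. Otherwise put

$$x_{k+1}=P_\Omega\Big[x_k-\gamma\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big], \tag{2.5}$$

increase $k$ by one and return to Step 1.

The tolerance is positive in [4]. We also allow $\epsilon=0$, which switches off the stopping tests. The search in Step 3 is finite whenever $F_k\neq0$: as $\alpha\to0$, the left side of (2.4) tends to $\|F_k\|^2$ and the right side tends to zero.

As in [4], the convergence theorem concerns infinite sequences generated by these formulas. In particular their denominators do not vanish, so $F_k\ne0$ and $F(z_k)\neq0$ for all $k$. Finite runs are discussed in Remark 3.5.

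## 3. Convergence analysis

We work under the hypotheses of [4] with Lipschitz continuity and differentiability weakened to continuity.

**Assumption 3.1.** *(1) Problem (1.1) has a solution. (2) The mapping $F$ is continuous and monotone on $\mathbb R^n$.*

The only lemma is the usual projection estimate, which goes back to [1] and corresponds to [4, Lemma 3.1]. We include its proof.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let Algorithm 2.1 generate an infinite sequence $\{x_k\}$. Then $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$ of (1.1), and $\alpha_k\|d_k\|\to0$.*

*Proof.* Put $u_k=F(z_k)/\|F(z_k)\|$ and $h_k=u_k^T(x_k-z_k)$, so that $x_{k+1}=P_\Omega[x_k-\gamma h_ku_k]$. Since $F(x^*)=0$, monotonicity gives $u_k^T(z_k-x^*)\ge0$. Together with (2.4), this yields

$$u_k^T(x_k-x^*)\ge h_k\ge\sigma\alpha_k^2\|d_k\|^2 .$$

By (2.3),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\gamma h_ku_k\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)h_k^2 .$$

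Thus $\|x_k-x^*\|$ is nonincreasing and therefore convergent. It follows that $h_k\to0$, and hence $\alpha_k\|d_k\|\to0$. □

**Theorem 3.2.** *Let Assumption 3.1 hold, and let Algorithm 2.1 generate an infinite sequence $\{x_k\}$. Then*

$$\liminf_{k\to\infty}\|F_k\|=0 .$$

*Proof.* By Lemma 3.1, $\{x_k\}$ is bounded, and by continuity so is $\{F_k\}$. Suppose that $\|F_k\|\ge\xi>0$ for all large $k$. Then $\|d_k\|\ge\xi$ by (2.2), so Lemma 3.1 gives $\alpha_k\to0$.

Hence, for large $k$, the step $\rho^{-1}\alpha_k$ was tried and failed (2.4). Let $w_k=x_k+\rho^{-1}\alpha_kd_k$ be the rejected point. This failure and (2.2) give

$$
\begin{aligned}
\xi^2\le -F_k^Td_k&=(F(w_k)-F_k)^Td_k-F(w_k)^Td_k\\
&\le\Big(\|F(w_k)-F_k\|+\sigma\|F(w_k)\|\,\|w_k-x_k\|\Big)\|d_k\|.
\end{aligned}
\tag{3.1}
$$

The factor in large parentheses tends to zero, because $w_k-x_k\to0$ by Lemma 3.1 and $F$ is bounded and uniformly continuous on bounded sets. Therefore $\|d_k\|\to\infty$.

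On the other hand, (2.1) and the Cauchy–Schwarz inequality give

$$\|d_k\|\le\|F_k\|+\frac{2\|F_k\|\,\|F_k-F_{k-1}\|}{\|d_{k-1}\|}. \tag{3.2}$$

The right side is bounded, since $\{F_k\}$ is bounded and $\|d_{k-1}\|\to\infty$. This is a contradiction. □

A Lipschitz continuous mapping is continuous, so Theorem 3.2 contains [4, Theorem 3.4], for the same parameters and every starting point $x_0\in\mathbb R^n$. A standard argument, used for example in [1, 6], strengthens the conclusion.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, $\{x_k\}$ converges to a solution of (1.1). In particular, $\|F_k\|\to0$.*

*Proof.* The sequence is bounded and lies in the closed set $\Omega$ for $k\ge1$. By Theorem 3.2 and continuity, it has a cluster point $\bar x\in\Omega$ with $F(\bar x)=0$. By Lemma 3.1, $\|x_k-\bar x\|$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. □

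**Remark 3.4.** Theorem 3.2 covers monotone mappings that are not globally Lipschitz continuous, such as the mapping with components $e^{x_i}-1$ in [4, Test Problem 2]. Its proof also avoids the assertion [4, (3.2)] that $F$ is bounded on $\mathbb R^n$. That assertion fails for $F(x)=x$, although the argument in [4] needs it only at the iterates, where it is true.

**Remark 3.5.** Under Assumption 3.1 and with $\epsilon>0$, Theorem 3.2 shows that the algorithm cannot run forever. Either a stopping test is met, or it reaches a point $z_k\notin\Omega$ with $F(z_k)=0$, where (2.5) is undefined. The second case can occur: for

$$F(a,b)=(a,0),\quad \Omega=\{(a,b):a+b\ge1\},\quad x_0=(1,0),\quad s=1,\quad \epsilon<1,$$

we get $z_0=(0,0)$. Such a run produces no infinite sequence, so neither [4, Theorem 3.4] nor Theorem 3.2 concerns it. Requiring strict inequality in (2.4) excludes this case. The line search then remains finite, and all the proofs above hold as written.

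## 4. Conclusions

For a continuous monotone equation with a solution in a closed convex set, every infinite sequence generated by Fang's RMIL projection method converges to a solution. The main theorem of [4] follows from the standard projection estimate and the two inequalities (3.1) and (3.2). The proof is qualitative: it does not recover the explicit direction and step length bounds of [4], which convergence does not require.
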